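# Finite length and $o(1/k)$ convergence of primal-dual methods on smooth convex programs without error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual methods reduce the KKT residual of their last iterate at the rate $O(1/\sqrt k)$. Guarantees of a faster second stage usually assume an error bound or nondegeneracy. We show that a faster stage occurs without either. Consider a finite-dimensional convex program over a polyhedron that has a KKT point, and whose objective and constraints are finite maxima of convex functions with locally Lipschitz gradients. We prove that the proximal point iterates have finite length and summable KKT residuals. Consequently, the residual, objective error and infeasibility of the last iterate are $o(1/k)$. Under the usual stepsize restrictions, the same holds for the extragradient method with smooth data, for PDHG with affine constraints, and for ADMM with affine constraints and an injective constraint matrix. We need no growth condition, strict complementarity, constraint qualification or semialgebraicity. We also give nonasymptotic $O(1/k)$ bounds with problem-dependent constants. For the proximal point method, summability cannot be improved, and it can fail when the gradients are merely continuous.

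## 1 Introduction

This paper concerns the convex program
$$
\min_{x\in X} f(x)\qquad\text{s.t.}\qquad G(x)=(g_1(x),\dots,g_m(x))\le 0, \tag{1}
$$
where $X\subseteq\mathbf R^n$ is a polyhedron. Standard algorithms search for a saddle point $z=(x,y)$ of the Lagrangian $\mathcal L(x,y)=f(x)+\langle y,G(x)\rangle$. They include the proximal point method (PPM), the primal-dual hybrid gradient method (PDHG), the alternating direction method of multipliers (ADMM) and the extragradient method (EGM). Write $\mathcal S^\star$ for the set of saddle points and $\operatorname{res}(z)$ for the norm of the smallest saddle subgradient at $z$. All four methods satisfy $\operatorname{res}(z^k)=O(1/\sqrt k)$.

In practice this rate tends to describe only a first stage. Díaz, Izquierdo Lehmann, Lu and Yang [10] showed that the faster second stage does not require strict complementarity. They bound the time to identify the nondegenerate part of the active set, and they prove linear convergence afterwards. Their rates assume metric subregularity: $\alpha\operatorname{dist}(z,\mathcal S^\star)\le\operatorname{res}(z)$ for some $\alpha>0$.

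For nonlinear problems, degeneracy can destroy this assumption as well. The program
$$
\min x_1^2\qquad\text{s.t.}\qquad x_2^2\le x_1
$$
is strictly feasible and has the single saddle point $z=0$. Yet the residual at $z=(t^2,t,2t^2)$ is $4|t|^3$. With flatter data, no Hölder version of the error bound survives either. This leads to our question.

> *Do primal-dual methods still leave the $1/\sqrt k$ regime when no error bound or nondegeneracy condition holds?*

They do, provided the data are smooth or are finite maxima of smooth convex functions. Here "smooth" means having a locally Lipschitz gradient. The following holds for each of the four methods, under the conditions listed in Section 3.3.

> If such a program has a saddle point, then $\sum_{k\ge1}\operatorname{res}(z^k)\le C\operatorname{dist}(z^0,\mathcal S^\star)$. The trajectory has finite length, and $\operatorname{res}(z^k)=o(1/k)$.

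The constant depends on the problem and the method, and it is uniform over bounded sets of admissible initial points. On each such problem, the unmodified last iterate therefore attains the order usually obtained by averaging or anchoring. For affine constraints, the $1/k$ bound is also uniform over problems.

> Let $X=\mathbf R^n$ and $G(x)=Ax-b$, let $\nabla f$ be $\beta$-Lipschitz, and suppose a saddle point exists. Then $\operatorname{res}(z^k)\le C\operatorname{dist}(z^0,\mathcal S^\star)/k$, where $C$ depends only on $A$, $\beta$ and the parameters of the method.

These results do not follow from monotonicity and finite dimension alone. With a $C^1$ objective in two variables and one linear constraint, the residual of PPM can exceed any prescribed $o(1/\sqrt k)$ sequence infinitely often.

The proof has three ingredients. First, the Lagrangian decreases along primal steps and increases along dual steps, so the method behaves like a descent method when the dual variable moves slowly. Second, smoothness always yields an error bound for the dual variable, even when the primal problem has none. The second differences of the dual iterates are small as well, and interpolating between the two bounds shows that the dual variable does move slowly. These two ingredients give the $O(1/k)$ rate. The third is geometric. We show that the length of the trajectory is controlled by the diameters of its dyadic time blocks, and that a sparse selection of iterates from these blocks is almost self-contracted.

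**Outline.** After discussing earlier work, we fix notation in Section 2. Section 3 describes the problems and algorithms. Section 4 states the guarantees and examines their sharpness. The proofs are in the appendices.

### Related literature

**Last-iterate rates.** The $O(1/\sqrt k)$ residual bound goes back to Brézis and Lions [2] for PPM. See [18] for PDHG and ADMM, [3] for constrained EGM, and [23] for an account of $o(1/\sqrt k)$ refinements. The matching lower bounds use an instance that depends on the horizon [12, 13], or an infinite-dimensional one [8]. Averaging gives an $O(1/k)$ duality gap [21], and anchoring gives an $O(1/k)$ residual [24]. The closest result we know for an unmodified method is due to Davis and Yin [9]. They obtain $o(1/k)$ residuals for Douglas–Rachford splitting when one of the two functions is smooth and the stepsize is small. We treat saddle-point iterations with nonlinear and possibly dependent constraints.

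**Identification and error bounds.** Besides [10], identification at degenerate solutions is established for PDHG on linear programs in [17]. Recent linear rates for conic programs assume strict complementarity [11] or metric subregularity [1]. Dual error bounds are a classical tool for dual ascent and augmented Lagrangian methods [5, 19], which minimize over $x$ at each step. Using smoothness to control multipliers is also standard in nonconvex ADMM [16].

**Length of trajectories.** Gradient curves of convex functions are self-contracted, and bounded self-contracted curves in Euclidean space have finite length [6, 20]. Daniilidis, Deville and Durand-Cartagena [7] extended this to a relaxed class called $\lambda$-curves. Lemma B.3 below is a discrete version of their argument. Primal-dual trajectories rotate and are generally not self-contracted, so the main work is to reduce to that lemma.

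## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $t_+$ denotes the componentwise positive part. A positive semidefinite matrix $P$ defines the seminorm $\|z\|_P=\langle z,Pz\rangle^{1/2}$. Let $\mathcal Z=X\times\mathbf R^m_+$. For $z\in\mathcal Z$, the saddle subdifferential and the KKT residual are
$$
\mathcal F(z)=\begin{bmatrix}\partial f(x)+\sum_jy_j\partial g_j(x)+N_X(x)\\ -G(x)+N_{\mathbf R^m_+}(y)\end{bmatrix},\qquad \operatorname{res}(z)=\operatorname{dist}(0,\mathcal F(z)).
$$
The operator $\mathcal F$ is monotone and has closed graph. Its zero set is the product $\mathcal S^\star=X^\star\times Y^\star$ of the primal and dual solution sets, whenever it is nonempty. On this set, $\mathcal L$ equals the optimal value $\mathcal L^\star$.

For $\xi=(\xi_x,\xi_y)\in\mathcal F(z)$ and $z'\in\mathcal Z$, we have
$$
\mathcal L(x',y)\ge\mathcal L(z)+\langle\xi_x,x'-x\rangle,\qquad \mathcal L(x,y')\le\mathcal L(z)-\langle\xi_y,y'-y\rangle. \tag{2}
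$$
If also $\xi'\in\mathcal F(z')$, comparing $\mathcal L(z)$ and $\mathcal L(z')$ with $\mathcal L(x,y')$ gives
$$
\mathcal L(z)-\mathcal L(z')\ge\langle\xi_y,y'-y\rangle+\langle\xi'_x,x-x'\rangle. \tag{3}
$$
By symmetry,
$$
|\mathcal L(z)-\mathcal L(z')|\le(\operatorname{res}(z)+\operatorname{res}(z'))\,\|z-z'\|. \tag{4}
$$

We use two standard facts. The first is Hoffman's bound [15]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation of the system. For the second, let $\phi$ be convex and differentiable on $\mathbf R^n$, with $\nabla\phi$ being $\beta$-Lipschitz on the ball of radius $\|u-u'\|$ around $u$. Then
$$
\|\nabla\phi(u)-\nabla\phi(u')\|^2\le2\beta\big(\phi(u)-\phi(u')-\langle\nabla\phi(u'),u-u'\rangle\big). \tag{5}
$$
To see this, take a gradient step of size $1/\beta$ from $u$ on the function $\phi-\langle\nabla\phi(u'),\cdot\rangle$, which is minimized at $u'$.

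## 3 Setting and algorithms

### 3.1 Problem class

**Assumption 1.** Problem (1) has the following two properties.

1. **(Smooth pieces)** There are disjoint finite index sets $J_0,\dots,J_m$ and convex functions $h_i:\mathbf R^n\to\mathbf R$ with locally Lipschitz gradients such that $f=\max_{i\in J_0}h_i$ and $g_j=\max_{i\in J_j}h_i$.
2. **(Existence of solutions)** The set $\mathcal S^\star$ is nonempty.

The first property holds for every convex program with $C^2$ data. It is preserved when $\ell_1$, $\ell_\infty$ or hinge terms are added.

Write $X=\{x:h_i(x)\le0,\ i\in J_X\}$, using further affine functions $h_i$. Let $\mathcal W$ be the set of nonnegative weights $\mu=(\mu_i)$ on all the pieces such that $\sum_{i\in J_0}\mu_i=1$. Define
$$
\mathcal L_\mu=\sum_i\mu_ih_i,\qquad y(\mu)_j=\sum_{i\in J_j}\mu_i .
$$
Then $\mathcal L_\mu\le\mathcal L(\cdot,y(\mu))$ on $X$. Call a piece *active* at $x$ if it attains its maximum there or, for $i\in J_X$, if it vanishes there. By subdifferential calculus, every $\xi\in\mathcal F(z)$ has a representing weight $\mu\in\mathcal W$, supported on pieces active at $x$, with
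$$
y(\mu)=y,\qquad \mathcal L_\mu(x)=\mathcal L(z),\qquad\nabla\mathcal L_\mu(x)=\xi_x. \tag{6}
$$

### 3.2 Algorithmic template

Following the approach of [10], we isolate the properties of an algorithm that the proofs use. Write $v^k=z^{k+1}-z^k=(v^k_x,v^k_y)$.

**Assumption 2.** There are $P\succeq0$, $\eta>0$, $\theta\in[-1,1]$ and $\gamma\ge1$, common to all runs considered, with the following property. Each run has subgradients $\xi^k\in\mathcal F(z^k)$ and a nonincreasing sequence $r_k\ge0$, for $k\ge1$. With $d_k=(r_k^2-r_{k+1}^2)^{1/2}$, the conditions below hold for all $k\ge1$.

- (i) **(Geometry)** We have $\|\cdot\|_P\le\gamma\|\cdot\|$, and for $z,w\in\mathcal Z$,
$$\|z-w\|\le\gamma\big(\|z-w\|_P+\operatorname{res}(z)+\operatorname{res}(w)\big).$$
- (ii) **(Sublinear rate)** We have $\max\{\|\xi^k\|,\|v^k\|\}\le\gamma r_k$ and $r_k\le\gamma\operatorname{dist}(z^0,\mathcal S^\star)/\sqrt k$.
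- (iii) **(Approximate Fejér monotonicity)** For $w\in\mathcal Z$, we have $\|z^{k}-w\|_P\le\|z^{k-1}-w\|_P+\gamma\operatorname{res}(w)$.
- (iv) **(Proximal step)** We have $\|\xi^{k+1}+Pv^k\|\le\gamma d_k$ and $r_k\le\gamma(\|v^k\|_P+d_k)$.
- (v) **(Dual update)** We have $y^{k+1}=(y^k+\eta u^k)_+$ for some $u^k$, and
$$\|u^k-(1+\theta)G(x^{k+1})+\theta G(x^k)\|\le\gamma d_k,\qquad\|v_y^{k+1}-v_y^k\|\le\gamma(d_k+d_{k+1}).$$

Thus any departure from a proximal step, and any change in the dual velocity, is paid for by a decrease of $r_k^2$. Conditions (i)–(iii) imply
$$
\|z^k-\bar z\|\le2\gamma^3\|z^0-\bar z\|\qquad\text{for all }\bar z\in\mathcal S^\star,\ k\ge0. \tag{7}
$$

### 3.3 Instantiations of the template

**PPM** [22]. For any $\eta>0$, the point $z^{k+1}$ is the saddle point on $\mathcal Z$ of
$$\mathcal L(x,y)+\tfrac1{2\eta}\|x-x^k\|^2-\tfrac1{2\eta}\|y-y^k\|^2 .$$

**PDHG** [4]. Suppose $G(x)=Ax-b$, and take $\eta>0$ with $\eta\|A\|<1$. The update is
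$$
x^{k+1}=\operatorname*{argmin}_{x\in X}\ f(x)+\langle y^k,Ax\rangle+\tfrac1{2\eta}\|x-x^k\|^2,\qquad y^{k+1}=\big(y^k+\eta G(2x^{k+1}-x^k)\big)_+ .
$$

**ADMM.** Suppose $G(x)=Ax-b$ with $A$ injective, and take any $\eta>0$. Eliminating the slack variable from the formulation in [10] gives
$$
y^{k+1}=\big(y^k+\eta G(x^k)\big)_+,\qquad x^{k+1}=\operatorname*{argmin}_{x\in X}\ f(x)+\langle2y^{k+1}-y^k,Ax\rangle+\tfrac\eta2\|A(x-x^k)\|^2 .
$$

**EGM.** Suppose that $f$ and the $g_j$ are smooth, and let $\mathcal G=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$. Fix $z^\circ\in\mathcal S^\star$ and $\varrho>0$, and admit initial points $z^0\in\mathcal Z$ with $\|z^0-z^\circ\|\le\varrho$. Let $\mathcal G$ be $L$-Lipschitz on $\{z\in\mathcal Z:\|z-z^\circ\|\le2\varrho\}$, and take $\eta>0$ with $\eta L<1$. The update is
$$
\tilde z^{k+1}=\operatorname{proj}_{\mathcal Z}\big(z^k-\eta\mathcal G(z^k)\big),\qquad z^{k+1}=\operatorname{proj}_{\mathcal Z}\big(z^k-\eta\mathcal G(\tilde z^{k+1})\big).
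$$

**Proposition 3.1.** *Under Assumption 1 and the conditions just stated, all four methods satisfy Assumption 2. Apart from $\eta$, the constant $\gamma$ depends only on $\|A\|$ for PDHG, on the extreme singular values of $A$ for ADMM, and on $L$ for EGM.*

The proof is in Appendix A.

## 4 Guarantees

The results of this section are proved in Appendix B.

### 4.1 Dual error bounds

Fix $\bar z=(\bar x,\bar y)\in\mathcal S^\star$ and $R\ge0$. Let $H$ be the least constant such that
$$
\operatorname{dist}(y(\mu),Y^\star)\le H\big(\|\nabla\mathcal L_\mu(\bar x)\|+\mathcal L^\star-\mathcal L_\mu(\bar x)\big)\qquad\text{for all }\mu\in\mathcal W.
$$
This is a Hoffman constant, determined by the values and gradients of the pieces at the single point $\bar x$. Let $\beta$ be a common Lipschitz constant, on the ball $\|x-\bar x\|\le R$, of all $\nabla\mathcal L_\mu$ with $\|y(\mu)-\bar y\|\le R$. Such a constant exists because the pieces in $J_X$ are affine.

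**Proposition 4.1.** *Suppose Assumption 1 holds.*

*(a) The constant $H$ is finite. If $\|z-\bar z\|\le R$, $\xi\in\mathcal F(z)$ and $\Gamma=\langle\xi,z-\bar z\rangle$, then*
$$\operatorname{dist}(y,Y^\star)\le H\big(\|\xi\|+\sqrt{2\beta\Gamma}+\Gamma\big).$$

*(b) For every bounded $\mathcal D\subseteq\mathcal Z$, there is $\kappa<\infty$ such that*
$$\operatorname{dist}(y,Y^\star)^2\le\kappa\big(|\mathcal L(z)-\mathcal L^\star|+\operatorname{res}(z)^2\big)\qquad\text{for all }z\in\mathcal D.$$

Part (b) uses the kind of identification that survives degeneracy. Near a solution, a small residual forces the multipliers of the inactive constraints to vanish.

### 4.2 Nonasymptotic rates

Two more constants account for nonunique multipliers. For a subspace $V\subseteq\mathbf R^m$ and $I\subseteq\{1,\dots,m\}$, put $V_I=\{w\in V:w_I=0\}$. Let $\chi(V)\ge1$ be the least number such that
$$
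\operatorname{dist}(w,V_I)\le\chi(V)\big(\operatorname{dist}(w,V)+\|w_I\|\big)\qquad\text{for all }w\text{ and }I. \tag{8}
$$
It is finite because both sides are seminorms with kernel $V_I$.

Let $V^\star$ be the subspace parallel to $Y^\star$, and set $\chi=\chi(V^\star)$. For $\bar y\in\operatorname{relint}Y^\star$, choose $\sigma>0$ such that $\bar y+w\in Y^\star$ whenever $w\in V^\star$ and $\|w\|\le\sigma$. If the multiplier is unique, then $\chi=1$ and we take $\sigma=\infty$.

**Theorem 4.2 (Last-iterate rate).** *Suppose Assumptions 1 and 2 hold. Fix $\bar z\in X^\star\times\operatorname{relint}Y^\star$ and let $R=2\gamma^3\|z^0-\bar z\|$. There is $C$, depending only on $\gamma$ and $\eta$, such that for all $k\ge1$,*
$$
\operatorname{res}(z^k)\le\gamma r_k\le\frac{CM}{k},\qquad\text{where}\quad M=\chi^2R\big[1+H(1+\sqrt\beta+R)\big]+\frac{R^2}{\sigma}.
$$

The reference solution $\bar z$ need not be the limit of the run. The bound involves neither the active-set stability radius of [10] nor a subregularity modulus for $\mathcal F$. For affine constraints, the dependence on the solution disappears altogether.

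**Theorem 4.3 (Affine constraints).** *Suppose Assumptions 1 and 2 hold, $X=\mathbf R^n$, $G(x)=Ax-b$, and $f$ has a $\beta$-Lipschitz gradient. There is $C$, depending only on $A,\beta,\gamma,\eta$, such that*
$$\operatorname{res}(z^k)\le\frac{C\operatorname{dist}(z^0,\mathcal S^\star)}{k}\qquad\text{for all }k\ge1.$$

### 4.3 Finite length

We now state the main result.

**Theorem 4.4 (Finite length).** *Suppose Assumption 1 holds, and Assumption 2 holds for the runs starting in a bounded set $\mathcal B$. There is $C<\infty$ such that every such run satisfies*
$$
\sum_{k\ge1}\operatorname{res}(z^k)+\sum_{k\ge0}\|z^{k+1}-z^k\|\le C\operatorname{dist}(z^0,\mathcal S^\star).
$$

This constant is not explicit. It involves $\kappa$ and a covering number of the sphere in $\mathbf R^{n+m}$.

**Corollary 4.5.** *In the setting of Theorem 4.4, there is $C<\infty$ such that for all $z^0\in\mathcal B$ and $k\ge1$,*
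$$
\operatorname{res}(z^k)+|f(x^k)-\mathcal L^\star|+\|G(x^k)_+\|\le\frac{C\operatorname{dist}(z^0,\mathcal S^\star)}{k},\qquad
\operatorname{dist}(y^k,Y^\star)\le\frac{C\operatorname{dist}(z^0,\mathcal S^\star)}{\sqrt k}.
$$
*Along each run, the two left-hand sides are $o(1/k)$ and $o(1/\sqrt k)$, respectively.*

For example, suppose the multiplier is unique and its smallest positive entry is $\delta$. Then every strongly active constraint keeps a positive multiplier after $O(\delta^{-2})$ iterations, with no subregularity assumption.

### 4.4 Sharpness

The following statements concern PPM with $\eta=1$. The first shows that the linear dependence on $H$ in Theorem 4.2 is necessary.

**Example 4.6.** Minimize $-\omega x$ subject to $\omega x\le0$, where $0<\omega\le1$. Here $\bar z=(0,1)$ and $H=1/\omega$. Starting from $z^0=(0,2)$, the method is a damped rotation with $\operatorname{res}(z^k)=\omega(1+\omega^2)^{-k/2}$. At $k=\lceil\omega^{-2}\rceil$, this is at least $H/(ek)$ and at least $1/(e\sqrt k)$. This is the familiar horizon-dependent lower bound [12, 13].

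Next, summability is the strongest rate that holds over the whole class.

**Proposition 4.7.** *Let $(\varepsilon_k)$ be positive, nonincreasing and summable. There are a one-variable problem satisfying Assumption 1, with $f'$ being $1$-Lipschitz, and a run of PPM such that $\operatorname{res}(z^k)\ge\varepsilon_k$ for all $k\ge1$.*

Finally, continuity of the gradients is not enough.

**Proposition 4.8.** *Let $0<\varepsilon_k\to0$. There is a convex $f\in C^1(\mathbf R^2)$ such that $\min\{f(x):x_2\le0\}$ has a saddle point, and PPM started at $z^0=0$ satisfies*
$$\operatorname{res}(z^k)\ge\|z^{k+1}-z^k\|>\varepsilon_k/\sqrt k\qquad\text{for infinitely many }k.$$
*For $\varepsilon_k=1/\log(k+1)$, the trajectory has infinite length.*

We do not determine the rates for Hölder continuous gradients, and we do not treat nonpolyhedral dual cones.

## A Missing proofs from Section 3

This appendix proves Proposition 3.1. Constants $C$ depend only on the quantities listed there.

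### A.1 PPM, PDHG and ADMM

Take $\theta=0,1,-1$, respectively, and
$$
P=\eta^{-1}I,\qquad P=\begin{bmatrix}\eta^{-1}I&-A^\top\\-A&\eta^{-1}I\end{bmatrix},\qquad P=\begin{bmatrix}\eta A^\top A&A^\top\\A&\eta^{-1}I\end{bmatrix}.
$$
As in [14, 18], the optimality conditions of the updates give $\xi^{k+1}:=-Pv^k\in\mathcal F(z^{k+1})$ for $k\ge0$. Set $r_{k+1}=\|v^k\|_P$. Monotonicity gives $\langle v^{k-1}-v^k,Pv^k\rangle\ge0$, that is,
$$
\|v^k-v^{k-1}\|_P^2\le r_k^2-r_{k+1}^2=d_k^2. \tag{9}
$$
Hence $r_k$ is nonincreasing and (iv) holds. The dual update has the form in (v) with zero error.

Condition (i) is immediate for PPM and PDHG, where $P\succ0$. For ADMM, we have $\|z\|_P=\eta^{-1/2}\|y+\eta Ax\|$. Any $\zeta\in\mathcal F(z)$ satisfies $y=(y+\eta G(x)+\eta\zeta_y)_+$. So for $\zeta'\in\mathcal F(z')$,
$$
\|y-y'\|\le\sqrt\eta\|z-z'\|_P+\eta\|\zeta-\zeta'\|,\qquad\eta\|A(x-x')\|\le\sqrt\eta\|z-z'\|_P+\|y-y'\|.
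$$
Since $A$ is injective, (i) follows. For all three methods $\|\xi^k\|\le Cr_k$, and then (i) gives $\|v^k\|\le Cr_k$.

Let $w\in\mathcal Z$, $\epsilon=\operatorname{res}(w)$ and $\Delta_k=\|z^k-w\|_P$. Monotonicity and (i) give
$$
\Delta_{k+1}^2+r_{k+1}^2\le\Delta_k^2+2\epsilon\|z^{k+1}-w\|\le\Delta_k^2+2C\epsilon(\Delta_{k+1}+r_{k+1}+\epsilon).
$$
Completing squares gives $(\Delta_{k+1}-C\epsilon)^2\le\Delta_k^2+(2C^2+2C)\epsilon^2$, which proves (iii). Taking $w\in\mathcal S^\star$ and summing gives $kr_k^2\le\Delta_0^2$, which completes (ii).

It remains to bound $v_y^{k+1}-v_y^k$. When $P\succ0$, this follows from (9). For ADMM, put $s^k=y^k+\eta G(x^k)$, so that $y^{k+1}=s^k_+$. Real numbers satisfy
$$
|a_+-2b_++c_+|\le|a-2b+c|+\big(a_++c_+-(a+c)_+\big)\le|a-2b+c|+\sqrt{(-ac)_+}.
$$
Together with (9), this gives
$$
\|v_y^{k+1}-v_y^k\|\le\sqrt\eta\,d_k+\Big(\sum_j(-s_j^{k+1}s_j^{k-1})_+\Big)^{1/2}.
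$$
The normal-cone part of $\xi_y^{k+1}$ is $\eta^{-1}\min\{s^k,0\}$. By monotonicity of $\partial f+N_X$,
$$
\frac2\eta\sum_j(-s_j^{k+1}s_j^{k-1})_+\le2\langle\xi^{k+2}-\xi^k,z^{k+2}-z^k\rangle\le\|v^k+v^{k-1}\|_P^2-\|v^{k+1}+v^k\|_P^2 .
$$
By the parallelogram law and (9), the right-hand side is at most $2d_k^2+3d_{k+1}^2$. This proves (v).

### A.2 EGM

Take $P=\eta^{-1}I$ and $\theta=0$, and write $E=\eta\mathcal G$. For one step, abbreviate $z=z^k$, $\tilde z=\tilde z^{k+1}$ and $z^+=z^{k+1}$. Put $a=\tilde z-z$ and $b=z^+-\tilde z$, so that $v^k=a+b$. The two projections give
$$
\langle a+E(z),b\rangle\ge0,\qquad \nu^{k+1}:=-v^k-E(\tilde z)\in N_{\mathcal Z}(z^+). \tag{10}
$$
Suppose $\|z-z^\circ\|\le\varrho$. Then $\|\tilde z-z^\circ\|\le2\varrho$, so $\|E(z)-E(\tilde z)\|\le\eta L\|a\|$. For $w\in\mathcal Z$, expanding squares and using (10) gives the usual inequality
$$
\|z^+-w\|^2\le\|z-w\|^2-2\langle E(\tilde z),\tilde z-w\rangle-(1-\eta L)(\|a\|^2+\|b\|^2). \tag{11}
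$$
By monotonicity, $\langle E(\tilde z),\tilde z-w\rangle\ge-\eta\operatorname{res}(w)(\|z-w\|+\|a\|)$. Young's inequality now proves (iii). Taking $w=z^\circ$ shows by induction that $\|z^k-z^\circ\|\le\varrho$ for all $k$.

For $k\ge1$, define $\zeta^k=E(z^k)+\nu^k$, $\xi^k=\zeta^k/\eta$ and $r_k=\|\xi^k\|$. Then
$$
\|\zeta^{k+1}+v^k\|=\|E(z^+)-E(\tilde z)\|\le\eta L\|b\|. \tag{12}
$$
The next computation is the residual monotonicity argument of [3], with its remainder retained. Add the first inequality in (10) to
$$\langle E(z^+)-E(z),v^k\rangle\ge0,\qquad-\langle\nu^k,a\rangle\ge0,\qquad\langle\nu^{k+1},v^k\rangle\ge0.$$
The sum is $\langle\zeta^{k+1},v^k\rangle-\langle\zeta^k,a\rangle+\langle a,b\rangle\ge0$. Writing each inner product in terms of squares and using (12), we get
$$
\|\zeta^k\|^2-\|\zeta^{k+1}\|^2\ge\|\zeta^k+a\|^2+(1-\eta^2L^2)\|b\|^2 .
$$
Thus $r_k$ is nonincreasing, and each of $\|b\|$, $\|\zeta^k+v^k\|$ and $\|\zeta^{k+1}+v^k\|$ is at most $Cd_k$. These bounds give (iv), the first part of (ii), and (v) with $u^k=G(\tilde x^{k+1})$.

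Finally, (12) gives $r_{k+1}\le C(\|a\|+\|b\|)$. Summing (11) with $w\in\mathcal S^\star$ completes (ii). Condition (i) is immediate. ∎

## B Missing proofs from Section 4

Throughout, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $\gamma$ and $\eta$. We write
$$R_0=\operatorname{dist}(z^0,\mathcal S^\star),\qquad a_j=2^jr_{2^j}\quad(j\ge0).$$
The guarantees are trivial when $R_0=0$, so we assume $R_0>0$.

### B.1 Proof of Proposition 4.1

For $x^\star\in X^\star$, consider the polyhedron
$$
\mathcal W(x^\star)=\{\mu\in\mathcal W:\nabla\mathcal L_\mu(x^\star)=0,\ \mathcal L_\mu(x^\star)=\mathcal L^\star\}.
$$
It is nonempty by (6). Its elements satisfy $\mathcal L(\cdot,y(\mu))\ge\mathcal L_\mu\ge\mathcal L^\star$ on $X$, so $y(\mu)\in Y^\star$. Moreover, every $\mu\in\mathcal W$ satisfies $\mathcal L_\mu(x^\star)\le\mathcal L^\star$. Hoffman's bound therefore shows that $H<\infty$.

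**Part (a).** Choose $\mu$ as in (6), and put $B=\mathcal L_\mu(\bar x)-\mathcal L_\mu(x)-\langle\xi_x,\bar x-x\rangle$. By (2),
$$\langle\xi_y,y-\bar y\rangle\ge\mathcal L(x,\bar y)-\mathcal L(z)\ge\mathcal L^\star-\mathcal L_\mu(x).$$
Hence $\Gamma\ge B+(\mathcal L^\star-\mathcal L_\mu(\bar x))$, and both terms are nonnegative. By (5), $\|\nabla\mathcal L_\mu(\bar x)\|\le\|\xi\|+\sqrt{2\beta B}$. The definition of $H$ gives the claim.

**Part (b).** Suppose no $\kappa$ works. Then there is a sequence of pairs $z\in\mathcal D$, $\xi\in\mathcal F(z)$, with $y\notin Y^\star$, along which
$$|\mathcal L(z)-\mathcal L^\star|+\|\xi\|^2=o\big(\operatorname{dist}(y,Y^\star)^2\big).$$
In particular $\xi\to0$, and we may assume $z\to z^\star\in\mathcal S^\star$.

Choose $\mu$ as in (6). Eventually, every piece active at $x$ is active at $x^\star$. If $g_j(x^\star)<0$, then eventually $y_j=0$, since otherwise $(\xi_y)_j=-g_j(x)$ would not tend to zero. Consequently $\mathcal L_\mu(x^\star)=\mathcal L^\star$ eventually.

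Let $\hat\mu$ be the projection of $\mu$ onto $\mathcal W(x^\star)$, and put $\epsilon=\|\mu-\hat\mu\|$ and $\hat y=y(\hat\mu)$. Hoffman's bound gives
$$\epsilon\le C\|\nabla\mathcal L_\mu(x^\star)\|\le C'(\|\xi\|+\|x-x^\star\|)\to0.$$
By continuity of the gradients,
$$
\nabla\mathcal L_\mu(x^\star)=\sum_i(\mu_i-\hat\mu_i)\nabla h_i(x^\star)=\xi_x-\nabla\mathcal L_{\hat\mu}(x)+o(\epsilon).
$$
So eventually $\epsilon\le C(\|\xi\|+\|\nabla\mathcal L_{\hat\mu}(x)\|)$. Since $\hat y$ is bounded, (5) and (2) give
$$
\|\nabla\mathcal L_{\hat\mu}(x)\|^2\le C(\mathcal L_{\hat\mu}(x)-\mathcal L^\star)\le C(\mathcal L(x,\hat y)-\mathcal L^\star)\le C'\big(|\mathcal L(z)-\mathcal L^\star|+\|\xi\|\epsilon\big).
$$
By Young's inequality, $\epsilon^2\le C(|\mathcal L(z)-\mathcal L^\star|+\|\xi\|^2)$. Since $\operatorname{dist}(y,Y^\star)\le C\epsilon$, this is a contradiction. ∎

### B.2 Estimates on a time window

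We repeatedly use $\sum_{k\ge s}d_k^2\le r_s^2$.

**Lemma B.1.** *Suppose Assumption 2 holds, and let $s\ge1$.*

*(a) We have*
$$s\,r_{2s}^2\lesssim|\mathcal L(z^s)-\mathcal L(z^{2s})|+r_s^2+\sum_{k=s}^{2s-1}\|v_y^k\|^2.$$

*(b) Let $V\subseteq\mathbf R^m$ be a subspace and let $\bar y\in\mathbf R^m$. Put $I_k=\{j:y_j^{k+1}=0\}$ and $w^k=\operatorname{proj}_{V_{I_k}}v_y^k$. Then $w^k=\eta\operatorname{proj}_{V_{I_k}}u^k$, and*
$$\sum_{k=s}^{2s-1}\|v_y^k-w^k\|^2\lesssim\chi(V)^2\,r_s\bigg[r_s+\Big(\sum_{k=s}^{2s}\operatorname{dist}(y^k-\bar y,V)^2\Big)^{1/2}\bigg].$$

*Proof.* (a) By (3) and conditions (ii) and (iv),
$$
\mathcal L(z^k)-\mathcal L(z^{k+1})\ge-\langle\xi^{k+1},v^k\rangle+\langle\xi_y^k+\xi_y^{k+1},v_y^k\rangle\ge\|v^k\|_P^2-\gamma^2r_kd_k-2\gamma r_k\|v_y^k\|.
$$
Condition (iv) also gives $\|v^k\|_P^2\ge r_k^2/(2\gamma^2)-d_k^2$. By Young's inequality,
$$\frac{r_k^2}{4\gamma^2}\le\mathcal L(z^k)-\mathcal L(z^{k+1})+C\big(d_k^2+\|v_y^k\|^2\big).$$
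Sum over $s\le k<2s$.

(b) The vectors $v_y^k$ and $\eta u^k$ agree outside $I_k$, which proves the formula for $w^k$. On $I_k$ we have $v_y^k\le0\le v_y^{k+1}$, so
$$\|(v_y^k)_{I_k}\|\le\|v_y^{k+1}-v_y^k\|\lesssim d_k+d_{k+1}.$$
Let $p^k=\operatorname{proj}_{V^\perp}(y^k-\bar y)$ and $q^k=p^{k+1}-p^k$. By (8),
$$\|v_y^k-w^k\|\lesssim\chi(V)\big(\|q^k\|+d_k+d_{k+1}\big).$$
Summation by parts gives
$$
\sum_{k=s}^{2s-1}\|q^k\|^2=\langle q^{2s-1},p^{2s}\rangle-\langle q^s,p^s\rangle-\sum_{k=s+1}^{2s-1}\langle q^k-q^{k-1},p^k\rangle.
$$
Here $\|q^k\|\lesssim r_s$ and $\|q^k-q^{k-1}\|\lesssim d_{k-1}+d_k$. By Cauchy–Schwarz, the right-hand side is $\lesssim r_s(\sum_{k=s}^{2s}\|p^k\|^2)^{1/2}$. ∎

Now fix $\bar z\in\mathcal S^\star$ and let $R=2\gamma^3\|z^0-\bar z\|$. Define
$$\Gamma_k=\langle\xi^k,z^k-\bar z\rangle,\qquad\ell_k=\mathcal L(x^k,\bar y)-\mathcal L^\star .$$
By (2) and (7), $0\le\ell_k\le\Gamma_k\le\gamma Rr_k$. Condition (iv) gives
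$$
\Gamma_{k+1}\le\tfrac12\|z^k-\bar z\|_P^2-\tfrac12\|z^{k+1}-\bar z\|_P^2+\gamma Rd_k. \tag{13}
$$
Since $\sum_{k=s}^{2s-1}d_k\le\sqrt s\,r_s\lesssim R$, we obtain
$$
\sum_{k=s}^{2s}\big(\Gamma_k+\|\xi^k\|^2\big)\lesssim R^2. \tag{14}
$$

**Lemma B.2.** *Suppose Assumptions 1 and 2 hold and $\bar y\in\operatorname{relint}Y^\star$. For $s\ge1$,*
$$
s\,r_{2s}^2\lesssim|\mathcal L(z^s)-\mathcal L(z^{2s})|+\chi^2r_s^2+\chi^2r_s\Big(\sum_{k=s}^{2s}\operatorname{dist}(y^k,Y^\star)^2\Big)^{1/2}+\frac{r_s}\sigma\sum_{k=s}^{2s}\ell_k .
$$

*Proof.* Apply Lemma B.1 with $V=V^\star$, noting that $\operatorname{dist}(y^k-\bar y,V^\star)\le\operatorname{dist}(y^k,Y^\star)$. Since $\|v_y^k\|^2=\|v_y^k-w^k\|^2+\|w^k\|^2$, it remains to bound $w^k$, which is zero if $V^\star=\{0\}$.

For a unit vector $w\in V^\star$, both points $\bar y\pm\sigma w$ are dual solutions. Hence $\mathcal L(x^k,\bar y\pm\sigma w)\ge\mathcal L^\star$, which says that $|\langle w,G(x^k)\rangle|\le\ell_k/\sigma$. By condition (v),
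$$\|w^k\|\lesssim d_k+(\ell_k+\ell_{k+1})/\sigma.$$
Multiply by $\|w^k\|$, and use Young's inequality and $\|w^k\|\le\gamma r_s$. This gives $\|w^k\|^2\lesssim d_k^2+r_s(\ell_k+\ell_{k+1})/\sigma$. Summing completes the proof. ∎

### B.3 Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Proposition 4.1(a) and (14) give
$$\Big(\sum_{k=s}^{2s}\operatorname{dist}(y^k,Y^\star)^2\Big)^{1/2}\lesssim H\big(R+\sqrt\beta R+R^2\big).$$
By (4), $|\mathcal L(z^s)-\mathcal L(z^{2s})|\lesssim Rr_s$. Also $r_s\lesssim R$ and $\sum_{k=s}^{2s}\ell_k\lesssim R^2$. Lemma B.2 therefore yields $s\,r_{2s}^2\lesssim Mr_s$.

Taking $s=2^j$ gives $a_{j+1}^2\le CMa_j$. After enlarging $C$, we also have $a_0\le CM$. By induction, $a_j\le CM$ for all $j$. Since $r_k$ is nonincreasing, $r_k\le2CM/k$. ∎

*Proof of Theorem 4.3.* Here constants may also depend on $A$ and $\beta$. Let $\bar z$ be the solution nearest to $z^0$. Cocoercivity of $\nabla f$ and monotonicity of the normal cone give $\|\nabla f(x^k)-\nabla f(\bar x)\|^2\le\beta\Gamma_k$. Hence
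$$\|A^\top(y^k-\bar y)\|\le\|\xi^k\|+\sqrt{\beta\Gamma_k}.$$
Take $V=\ker A^\top$. By (14), $\sum_{k=s}^{2s}\operatorname{dist}(y^k-\bar y,V)^2\le CR^2$.

Put $c^k=-\eta\operatorname{proj}_{V_{I_k}}b$. Since $V$ is orthogonal to the range of $A$, condition (v) gives $\|w^k-c^k\|\lesssim d_k$. Thus $\|c^k\|\lesssim r_s$ for $k\ge s$, and Lemma B.1(b) gives
$$\sum_{k=s}^{2s-1}\|v_y^k-c^k\|^2\le Cr_sR.$$

Let $U$ be the sum of the subspaces $V_{I_k}$ for $s\le k<2s$, and put $c=-\eta\operatorname{proj}_Ub$. Then $c^k=\operatorname{proj}_{V_{I_k}}c$. The function $\max_k\|\operatorname{proj}_{V_{I_k}}(\cdot)\|$ is a norm on $U$. Only finitely many such norms can occur for a given $A$, so $\|c\|\le C\max_k\|c^k\|\le C'r_s$. It follows that
$$
\sum_{k=s}^{2s-1}\|c^k\|^2=\sum_{k=s}^{2s-1}\langle c,c^k\rangle\le\|c\|\Big(\|y^{2s}-y^s\|+\sum_{k=s}^{2s-1}\|v_y^k-c^k\|\Big)\le Cr_s\big(R+\sqrt{sr_sR}\big).
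$$
Lemma B.1(a) and (4) now give $a_{j+1}^2\le Ca_j(R+\sqrt{a_jR})$. By induction, $a_j\le\max\{\gamma,4C^2\}R$. Since $R=2\gamma^3R_0$, the theorem follows. ∎

### B.4 Diameters of dyadic blocks

**Lemma B.3.** *Let $p_0,\dots,p_K\in\mathbf R^N$, with $\delta_l=\|p_l-p_{l-1}\|>0$. Put $\lambda=1/(4N+4)$, and suppose that*
$$\|p_l-p_{l'}\|\le\|p_i-p_{l'}\|+\lambda\delta_l\qquad\text{whenever }i<l<l'.$$
*Then $\sum_l\delta_l\le C_N\operatorname{diam}\{p_0,\dots,p_K\}$, where $C_N$ depends only on $N$.*

*Proof.* Fix $i<K$, and put $\alpha_l=\|p_l-p_i\|$ for $l>i$. We claim that $\delta_l\le2\alpha_l$. This is clear for $l=i+1$. If it holds for $l$, then
$$\delta_{l+1}\le\alpha_{l+1}+2\lambda\alpha_l\le\alpha_{l+1}+2\lambda(\alpha_{l+1}+\delta_{l+1}).$$
Since $\lambda\le1/8$, it holds for $l+1$. Consequently,
$$\|p_l-p_{l'}\|\le\alpha_{l'}+2\lambda\alpha_l\qquad(i<l<l').$$
With the triangle inequality, this gives $\alpha_l\ge\delta_{i+1}/3$ for all $l>i$. With the law of cosines, it shows that the unit vectors $e_l=(p_l-p_i)/\alpha_l$ have pairwise inner products at least $-2\lambda$.

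By Carathéodory's theorem, every point in the convex hull of the $e_l$ has squared norm at least $1/(N+1)-2\lambda=2\lambda$. Put $c=\sqrt{2\lambda}$. Normalizing the point of least norm gives a unit vector whose inner product with every $e_l$ is at least $c$.

Fix a finite $c/2$-net $\mathcal E$ of the unit sphere, independent of $i$. Some $e\in\mathcal E$ then satisfies
$$\langle e,p_l-p_i\rangle\ge c\,\delta_{i+1}/6\qquad\text{for all }l>i.$$
Define $W_i=\sum_{e\in\mathcal E}\min_{l\ge i}\langle e,p_l\rangle$. Each summand is nondecreasing in $i$, so $W_{i+1}-W_i\ge c\,\delta_{i+1}/6$. Finally, $W_K-W_0$ is at most $|\mathcal E|$ times the diameter. ∎

Define the diameter of the $j$th block by
$$D_j=\max\{\|z^k-z^l\|_P:2^j\le k,l\le2^{j+1}\}.$$
Conditions (i) and (ii) give $D_j\le\gamma^2a_j$.

**Lemma B.4.** *Suppose Assumption 2 holds. For each $\epsilon>0$, there is $C$ depending only on $\epsilon$, $\gamma$ and $n+m$ such that*
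$$\sum_{j:\,D_j>\epsilon a_j}D_j\le CR_0.$$

*Proof.* Consider only the indices with $D_j>\epsilon a_j$. They satisfy $r_{2^j}>0$. Say that such a $j$ has level $h\in\mathbf Z$ if $2^{-h-1}<r_{2^j}\le2^{-h}$. Each level is finite because $r_k\to0$. Represent each nonempty level by its largest index $j_h$. The sum of the $a_j$ on that level is at most $4a_{j_h}$, so the sum of the $D_j$ is at most $4\gamma^2D_{j_h}/\epsilon$.

Take $\lambda$ from Lemma B.3 with $N=n+m$, and choose an integer $T\ge1$ with $2^{3-T}\gamma^2/\epsilon\le\lambda$. Split the representatives into $T$ classes according to $h$ modulo $T$. It suffices to bound the sum over any finite list $i_1<\dots<i_K$ from one class. For such a list,
$$r_{2^{i_{l'}}}\le2^{1-T}r_{2^{i_l}}\qquad(l<l').$$

Set $t_0=0$. Successively choose $t_l\in[2^{i_l},2^{i_l+1}]$ such that
$$\delta_l:=\|z^{t_l}-z^{t_{l-1}}\|_P\ge D_{i_l}/2.$$
One of two points realizing the diameter will do. For $i<l<l'$, apply condition (iii) from time $t_i$ to time $t_l$, with $w=z^{t_{l'}}$:
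$$
\|z^{t_l}-z^{t_{l'}}\|_P-\|z^{t_i}-z^{t_{l'}}\|_P\le\gamma^2\,2^{i_l+1}r_{2^{i_{l'}}}\le2^{2-T}\gamma^2a_{i_l}\le\lambda\delta_l .
$$
So Lemma B.3 applies to $p_l=P^{1/2}z^{t_l}$. By (i) and (iii), these points have diameter at most $2\gamma R_0$. ∎

### B.5 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* Constants may now depend on the problem, the method and $\mathcal B$, but not on the run.

**Step 1: A reference solution.** Fix $y^c\in\operatorname{relint}Y^\star$, with radius $\sigma_c$ as in Section 4.2. Let $(x',y')$ be the solution nearest to $z^0$, and set
$$\tau=\min\{1,R_0\},\qquad\bar z=\big(x',(1-\tau)y'+\tau y^c\big).$$
By convexity, we may take $\sigma=\tau\sigma_c$. Since $\mathcal B$ is bounded, $R\le CR_0$ and $R/\sigma\le C$.

Define $b_j=\sigma^{-1}\sum_{k=2^j}^{2^{j+1}}\ell_k$. By (13) and the bound $\sum_{k=2^j}^{2^{j+1}-1}d_k\le2^{-j/2}a_j$,
$$
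\sum_jb_j\le C\Big(R_0+\sum_j2^{-j/2}a_j\Big). \tag{15}
$$

**Step 2: A recursion for $a_j$.** By Theorem 4.2, the sequence $(a_j)$ is bounded. Hence
$$E_j=\sum_{i\ge j}2^{(j-i)/2}\sqrt{a_i(D_i+r_{2^i})}$$
is finite. By (4) and condition (i), the oscillation of $\mathcal L(z^k)$ on the $i$th block is at most $Cr_{2^i}(D_i+r_{2^i})$. By (4) again, $\mathcal L(z^k)\to\mathcal L^\star$. Summing the oscillations over $i\ge j$ gives
$$2^j\big(|\mathcal L(z^k)-\mathcal L^\star|+r_k^2\big)\le CE_j^2\qquad(2^j\le k\le2^{j+1}).$$
By (7), all runs stay in one bounded set. Proposition 4.1(b) therefore gives
$$\sum_{k=2^j}^{2^{j+1}}\operatorname{dist}(y^k,Y^\star)^2\le CE_j^2.$$
Apply Lemma B.2 with $s=2^j$ and multiply by $4s$. This yields $a_{j+1}^2\le C(E_j^2+a_jE_j+a_jb_j)$. By Young's inequality,
$$
a_{j+1}\le\tfrac12a_j+C(E_j+b_j). \tag{16}
$$

**Step 3: Summation.** Fix $q\in[3/4,1)$, and put $\Sigma=\sum_jq^ja_j<\infty$. The constants below do not depend on $q$. Since $\sqrt2\,q\ge3\sqrt2/4>1$, exchanging the order of summation gives
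$$\sum_jq^jE_j\le C\sum_jq^j\sqrt{a_j(D_j+r_{2^j})}.$$
Multiply (16) by $q^{j+1}$ and sum over $j$. Use (15), the bound $\sum_jr_{2^j}\le CR_0$, and Young's inequality to absorb a fraction of $\Sigma$. We obtain a constant $C_1$ with
$$
\Sigma\le C_1\Big(R_0+\sum_jq^jD_j+\sum_j2^{-j/2}a_j\Big).
$$
Set $\epsilon=1/(4C_1)$. By Lemma B.4, the first sum is at most $\epsilon\Sigma+CR_0$. The second sum satisfies the same bound. Indeed, $2^{-j/2}\le\epsilon(3/4)^j$ for all $j$ beyond a fixed index, and each earlier term is at most $\gamma R_0$ by condition (ii).

It follows that $\Sigma\le CR_0$. Letting $q\uparrow1$ gives
$$
\sum_{k\ge1}r_k\le\sum_ja_j\le CR_0. \tag{17}
$$
Condition (ii) now proves the theorem, with (7) bounding the first step. ∎

*Proof of Corollary 4.5.* Since $r_k$ is nonincreasing, (17) gives $kr_k\le CR_0$ and $kr_k\to0$. The inclusion $G(x^k)+\xi_y^k\in N_{\mathbf R^m_+}(y^k)$ gives
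$$\|G(x^k)_+\|\le\|\xi^k\|,\qquad|\langle y^k,G(x^k)\rangle|\le\|y^k\|\,\|\xi^k\|.$$
By (4) and (7), $|\mathcal L(z^k)-\mathcal L^\star|\le CR_0r_k$. These estimates prove the claims about the residual, the objective and feasibility. Proposition 4.1(b) proves the claims about $y^k$. ∎

### B.6 Proofs of Propositions 4.7 and 4.8

*Proof of Proposition 4.7.* Put $\rho_1=\varepsilon_1$ and $\rho_{k+1}=\max\{\varepsilon_{k+1},\rho_k/2\}$. This sequence is nonincreasing and summable. Let $x^k=\sum_{i>k}\rho_i$.

Define $f'(x^k)=\rho_k$ for $k\ge1$, and interpolate linearly. Extend $f'$ by $0$ on $(-\infty,0]$ and by $\rho_1$ on $[x^1,\infty)$. The slopes $(\rho_k-\rho_{k+1})/\rho_{k+1}$ lie in $[0,1]$, so $f$ is convex and $f'$ is $1$-Lipschitz.

Take $X=\mathbf R$ and $g_1\equiv-1$. Since $x^{k-1}-x^k=f'(x^k)$, the points $(x^k,0)$ form a run of PPM with residuals $\rho_k\ge\varepsilon_k$. ∎

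*Proof of Proposition 4.8.* We use a Baire category argument. Let $\Phi$ be the set of nonnegative, convex, $1$-Lipschitz functions on $\mathbf R^2$ that vanish at some point $(c,0)$ with $|c|\le1$. It is a compact metric space under locally uniform convergence.

For $\phi\in\Phi$, take $f(x)=\phi(x)-x_2$. Then $(c,0,1)$ is a saddle point. Run PPM from $0$, and let $r_k=\|z^k-z^{k-1}\|$. The run converges to a saddle point [22]. By monotonicity, $r_k$ is nonincreasing and $r_{k+1}\le\operatorname{res}(z^k)$.

Each $z^k$ depends continuously on $\phi$. Indeed, the iterates are uniformly bounded, subgradient inequalities pass to limits, and each update has a unique solution. Hence the sets
$$\mathcal U_N=\{\phi\in\Phi:r_{k+1}>\varepsilon_k/\sqrt k\text{ for some }k\ge N\}$$
are open.

The differentiable functions form a dense $G_\delta$ subset of $\Phi$. They are dense because Moreau envelopes stay in $\Phi$. Their complement is the union over $i$ of the closed sets on which $\operatorname{diam}\partial\phi(x)\ge1/i$ for some $\|x\|\le i$. Differentiable convex functions are $C^1$, so by Baire's theorem it suffices to show that each $\mathcal U_N$ is dense.

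Let $\phi\in\Phi$ vanish at $(c_0,0)$ with $|c_0|\le1$, and let $0<\delta<1/2$. For $\omega\in[0,1]$ and $c\in[-1,1]$ with $|c-c_0|\le\delta$, define
$$\phi_{\omega,c}(x)=\max\big\{\phi(x)-4\delta,\ \delta|x_2-\omega(x_1-c)|\big\}.$$
These functions belong to $\Phi$ and tend to $\phi$ as $\delta\to0$, uniformly in $\omega$ and $c$. Each equals its second term within distance $3\delta$ of $(c,0)$.

For $\omega=0$, the function does not depend on $c$. Choose $c$ so that $w=(c,0,1)$ is not the limit of this run. Then choose $0<a\le\delta/4$ and $k_0\ge1$ with
$$\|z^{k_0}-w\|>a,\qquad r_{k_0}<a/2.$$
By continuity, both inequalities persist for small $\omega>0$. For such $\omega$, the point $w$ is the only saddle point. So there is a first $k_1>k_0$ with $\|z^{k_1}-w\|\le a$. We have $\|z^{k_1}-w\|>a/2$, and all later iterates stay within distance $a$ of $w$.

For $k\ge k_1$, the primal optimality condition reads
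$$x^{k-1}-x^k=s_k(-\omega,1)+(0,y^k-1),\qquad s_k\in\delta\,\partial|\cdot|\big(x_2^k-\omega(x_1^k-c)\big).$$
Its second coordinate gives $|s_k|\le3a/2<\delta$. Therefore $x^k$ lies on the line $x_2=\omega(x_1-c)$. Let $t_k$ be its signed distance from $(c,0)$ along this line, and put $\hat\omega=\omega/\sqrt{1+\omega^2}$. Since $y^k>0$, the iteration for $k\ge k_1$ is
$$t_{k+1}=t_k-\hat\omega(y^{k+1}-1),\qquad y^{k+1}=y^k+\hat\omega t_{k+1}.$$
Thus $\|z^{k+1}-w\|=(1+\hat\omega^2)^{-1/2}\|z^k-w\|$ and $r_{k+1}=\hat\omega\|z^{k+1}-w\|$. With $K=\lceil\hat\omega^{-2}\rceil$, we obtain
$$r_{K+1}\ge r_{k_1+K}\ge\frac{a\hat\omega}{2e}\ge\frac{a}{2e\sqrt K}.$$
For small $\omega$, we have $K\ge N$ and $\varepsilon_K<a/(2e)$. Hence $\phi_{\omega,c}\in\mathcal U_N$, which proves density.

Finally, a nonincreasing summable sequence is $o(1/k)$. So the choice $\varepsilon_k=1/\log(k+1)$ forces infinite length. ∎
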